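\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\F{\mathbf{F}}
\def\I{\mathbf{I}}
\def\Q{\mathbf{Q}}
\def\R{\mathbf{R}}
\def\U{\mathbf{U}}
\def\g{{\bm g}}
\def\y{{\bm y}}
\def\bG{{\bm\Gamma}}
\def\bmS{{\bm\Sigma}}
\def\bone{{\bm 1}}
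\def\bzero{{\bm 0}}

\title{\bfseries A short proof of the joint null limit of $L_q$-norm alpha tests in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Ma and Feng (2026) test for zero alphas in a large factor pricing model by combining sums of even powers of $t$-statistics with their maximum. Their main results state that the sums are jointly asymptotically normal and asymptotically independent of the maximum. We derive both statements from one short argument. A coupling replaces the $t$-statistics by Gaussian variables in the sums and in the maximum at once. A Gaussian integration by parts then gives normality and independence together. The proof uses no extreme-value limit, inclusion--exclusion, diagram formula or Lindeberg replacement. It covers any finite set of even powers, under weaker assumptions than the original ones.
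\end{abstract}

\section{Introduction}

Suppose that the excess returns of $N$ securities over $T$ periods follow the linear factor pricing model
\[
Y_{it}=\alpha_i+\bm\beta_i^\T\bm f_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\]
with $p$ observed factors $\bm f_t$. The factors price the securities correctly when
\[
H_0:\ \alpha_1=\cdots=\alpha_N=0
\]
holds. We study the null distribution of tests of $H_0$ when $N$ may be much larger than $T$.

The test of \citet{GRS} inverts the residual covariance matrix and is unavailable in this regime. \citet{PY} use instead the sum of the squared $t$-statistics of the intercepts, which detects many small alphas. \citet{FLLM} use their maximum, which detects a few large ones. Following the sum-of-powers approach to mean testing \citep{Xu,He}, \citet{ZMF} add the fourth and sixth powers and combine all four tests. The combination is motivated by their Theorem~2.1, a joint central limit theorem for the three sums, and their Theorem~2.5, the asymptotic independence of these sums and the maximum.

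They treat the two theorems separately. For normality they bound cumulants of every order by the diagram formula and compare them with the non-Gaussian cumulants. Studentization is handled through moments of products of quadratic forms. For independence they start from a Gumbel limit, trim the exceedances, appeal to the method of \citet{FJLL}, and finish with a Lindeberg replacement for a smoothed maximum.

Other recent proofs of such independence also work with exceedances. \citet{FJLL} treat the sum of squares of a Gaussian vector whose correlations stay away from one. \citet{ZWF} treat $L_q$ statistics of rank correlations. \citet{Shi} isolates the common scheme: expand the event for the maximum by Bonferroni's inequalities, and build, for each finite set of exceedances, a proxy for the sum that is independent of it. The scheme needs bounded binomial moments of the number of exceedances. Under the assumptions of \citet{ZMF} these moments can diverge, and the stated Gumbel limit can fail (Remark~\ref{rem:gumbel}).

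This note gives a proof that does not count exceedances. It has two steps.

First, we construct a Gaussian vector so close to the vector of $t$-statistics that the sums and the maximum all change by $o_p(1)$. The coupling is the Skorokhod embedding. One variance inequality for polynomials controls both the coupling error and the studentization error. From \citet{ZMF} we take the oracle representation, the Taylor expansion of the $t$-statistic, the Hermite form of the covariance, and the observation that even powers have bias of order $T^{-1}$. The facts we need about them are derived below.

Second, we integrate by parts along a direction that governs the fluctuation of the sum. This direction moves each coordinate very little, so it hardly moves the maximum. The characteristic function of the sum therefore satisfies approximately the normal differential equation, even after weighting by a function of the maximum. The general criterion behind this step is due to \citet{Pimentel} and \citet{Tudor}. The differential equation is used as in \citet{NOL}, the Poincar\'e inequality as in \citet{Chatterjee}, and the shift of a Hermite expansion as in \citet{NPY}. What we add is the coupling step, and the observation that for the maximum the cross term in that criterion is bounded by a row sum of the correlation matrix.

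Section~2 defines the statistics and states the two theorems, and Section~3 concludes. The Appendix contains the complete proof.

\section{Methodology}

\subsection{Single $L_q$-norm Test}

Write $\F=(\bm f_1,\dots,\bm f_T)^\T$, ${\rm M}_\F=\I_T-\F(\F^\T\F)^{-1}\F^\T$, $w_T=\bone_T^\T{\rm M}_\F\bone_T$ and $v=T-p-1$. Regress the returns of security $i$ on $(\bone_T,\F)$. Let $\widehat\alpha_i$ be the fitted intercept and $\widehat\sigma_i^2$ the residual sum of squares divided by $v$. For even $a$, put
\[
t_i=\frac{\sqrt{w_T}\,\widehat\alpha_i}{\widehat\sigma_i},\qquad
Q_{a,N}=\frac1{\sqrt N}\sum_{i=1}^N(t_i^a-\mu_{a,v}).
\]
Here $\mu_{a,v}=\mu_a\prod_{j=1}^{a/2}v/(v-2j)$ is the $a$th moment of Student's law with $v$ degrees of freedom, and $\mu_a$ is the $a$th standard normal moment. Fix $K\ge1$ and let $\Q_N=(Q_{2,N},Q_{4,N},\dots,Q_{2K,N})^\T$. The case considered by \citet{ZMF} is $K=3$.

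\begin{assumption}[Factor design]\label{ass:factor}
The number $p$ is fixed and $\F$ is independent of the errors. With probability tending to one, $(\bone_T,\F)$ has rank $p+1$ and the unit vector $\bm b={\rm M}_\F\bone_T/\sqrt{w_T}$ satisfies $\max_t|b_t|\le C_bT^{-1/2}$.
\end{assumption}

\begin{assumption}[Independent component model]\label{ass:icm}
We have $(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\T=\bmS^{1/2}(z_{1t},\dots,z_{Nt})^\T$, where the $z_{kt}$ are independent draws from a fixed law with mean zero, variance one and finite moments of all orders. The diagonal entries $\sigma_i^2$ of $\bmS$ are positive.
\end{assumption}

\begin{assumption}[Weak cross-sectional dependence]\label{ass:dep}
The correlation matrix $\R=(r_{ij})$ of $\bmS$ satisfies
\[
\rho_N:=\max_{1\le i\le N}\sum_{j=1}^N|r_{ij}|=o(N^{1/4}).
\]
\end{assumption}

\begin{assumption}[High-dimensional growth]\label{ass:growth}
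$N\to\infty$ and $\sqrt N/T\to0$.
\end{assumption}

\begin{remark}
Each assumption follows from its namesake in \citet{ZMF}. Assumption~\ref{ass:factor} is a part of theirs. They require sub-Gaussian $z_{kt}$ and $\sqrt N(\log N)^6/T\to0$. They also require $\max_i\sum_j|r_{ij}|^q\le s_N$ for some $q\in[0,1)$, with $s_N^6(\log N)^{12}/\sqrt N\to0$. This gives $\rho_N\le s_N=o(N^{1/12})$.
\end{remark}

Let $\y=(y_1,\dots,y_N)^\T\sim\mathcal N(\bzero,\R)$. Define $Q^G_{a,N}=N^{-1/2}\sum_i(y_i^a-\mu_a)$, let $\Q_N^G$ be the corresponding $K$-vector, and let $\bG_N$ be its covariance matrix. In terms of the monic Hermite polynomials,
\[
y^{2j}-\mu_{2j}=\sum_{l=1}^jL_{jl}H_{2l}(y),
\]
where $\mathbf L=(L_{jl})$ is lower triangular with unit diagonal. Since $\E\{H_m(y_i)H_n(y_j)\}=\ind(m=n)\,m!\,r_{ij}^m$,
\begin{equation}\label{eq:Gamma}
\bG_N=\mathbf L\,\diag\{(2l)!\,\kappa_{2l}\}_{l\le K}\,\mathbf L^\T,
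\qquad \kappa_{2l}=\frac1N\sum_{i,j=1}^Nr_{ij}^{2l}\in[1,\rho_N].
\end{equation}
In particular, the eigenvalues of $\bG_N$ are bounded away from zero.

Throughout, $\B_N$ is any deterministic symmetric matrix with $\B_N-\bG_N\to\bzero$. For $K=3$ the rows of $\mathbf L$ are $(1,0,0)$, $(6,1,0)$ and $(45,15,1)$, and the matrix used by \citet{ZMF} is
\begin{align*}
\B_N=\bG_N+v^{-1}\diag\bigl(&10\kappa_2+4\kappa_4,\ \ 936\kappa_2+864\kappa_4+192\kappa_6,\\
&101250\kappa_2+202500\kappa_4+114480\kappa_6+12960\kappa_8\bigr).
\end{align*}
It qualifies because $\rho_N/T\to0$. The following theorem thus contains their Theorem~2.1.

\begin{theorem}\label{thm:clt}
Under $H_0$ and Assumptions~\ref{ass:factor}--\ref{ass:growth}, $\B_N^{-1/2}\Q_N\dto\mathcal N(\bzero,\I_K)$. Hence $\Q_N\dto\mathcal N(\bzero,\B)$ if $\B_N\to\B$.
\end{theorem}

\subsection{Combination with the $L_\infty$ Test}

The centered maximum statistic and its Gaussian counterpart are
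\[
M_N=\max_it_i^2-2\log N+\log\log N,\qquad
M_N^G=\max_iy_i^2-2\log N+\log\log N.
\]
Let $\Phi_K$ be the distribution function of $\mathcal N(\bzero,\I_K)$. Inequalities between vectors are read coordinatewise.

\begin{theorem}\label{thm:indep}
Under $H_0$ and Assumptions~\ref{ass:factor}--\ref{ass:growth}, for all $\bm u\in\mR^K$ and $x\in\mR$,
\begin{align}
\Prb(\B_N^{-1/2}\Q_N\le\bm u,\ M_N\le x)-\Phi_K(\bm u)\,\Prb(M_N^G\le x)&\to0,\label{eq:joint}\\
\Prb(M_N\le x)-\Prb(M_N^G\le x)&\to0.\label{eq:marg}
\end{align}
Consequently,
\begin{equation}\label{eq:indep}
\Prb(\B_N^{-1/2}\Q_N\le\bm u,\ M_N\le x)-\Prb(\B_N^{-1/2}\Q_N\le\bm u)\,\Prb(M_N\le x)\to0.
\end{equation}
\end{theorem}

For $K=3$, \eqref{eq:indep} is Theorem~2.5 of \citet{ZMF}. Whenever $M_N^G$ has a Gumbel limit, \eqref{eq:joint} shows that the joint limit is the product of the normal and Gumbel laws.

\begin{remark}\label{rem:gumbel}
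The assumptions of \citet{ZMF} allow perfectly correlated securities, which obstructs proofs based on exceedances. Take Gaussian errors in both examples below.

If the securities form $N/2$ independent pairs of identical copies, those assumptions hold with $s_N=2$. Then $M_N^G$ involves only $N/2$ distinct variables, and \eqref{eq:marg} gives
\[
\Prb(M_N\le x)\to\exp\bigl(-\tfrac12\pi^{-1/2}e^{-x/2}\bigr).
\]
Their Theorem~2.4, used in their proof of \eqref{eq:indep}, states this limit without the factor $\frac12$. It therefore needs an additional condition, although \eqref{eq:indep} does not.

If $m=\lfloor N^{1/13}\rfloor$ securities are identical and the rest are independent, the assumptions hold with $s_N=m$. The $k$th binomial moment of the number of exceedances is at least a constant times $\binom mk/N$, which diverges for $k\ge14$. So condition (4) of \citet{Shi} fails.
\end{remark}

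\section{Conclusion}

The normality of the $L_q$ statistics and their independence from the $L_\infty$ statistic follow from a Gaussian coupling and one integration by parts. The only distributional fact needed about the Gaussian maximum is a union bound on the probability that it falls in a short interval. Covariance estimation, local power and the calibration of the Cauchy combination are separate statements in \citet{ZMF}, and we have not revisited them. The coupling relies on independence over time, and it would be useful to extend it to serially dependent errors.

\section{Appendix}

\subsection{Useful Lemmas}

Assume $H_0$ and Assumptions~\ref{ass:factor}--\ref{ass:growth}. Until the last paragraph of the proof, $\F$ runs through an arbitrary deterministic sequence of designs with the two properties in Assumption~\ref{ass:factor}. We take $N$ large, so that $N\le T^2$, and note that $\rho_N=o(T^{1/2})$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_m$ for the $L^m$ norm of a random variable. Constants may depend on fixed orders of moments and polynomials, but not on $N$, $T$ or the indices $i,k,t$.

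We use the following classical facts.
\begin{itemize}
\item \emph{Marcinkiewicz--Zygmund inequality} \citep{Petrov}. For independent centered $Z_j$ and $m\ge2$,
\begin{equation}\label{eq:MZ}
\Bigl\|\sum_jZ_j\Bigr\|_m^2\le C_m\sum_j\|Z_j\|_m^2.
\end{equation}
\item \emph{Efron--Stein inequality} \citep{BLM}. A square integrable function $J$ of independent variables $\xi_j$ satisfies $\var J\le\sum_j\E\,\var(J\mid\xi_l,\,l\ne j)$.
\item \emph{Gaussian integration by parts and Poincar\'e inequality} \citep{BLM}. Let $\g\sim\mathcal N(\bzero,\I_N)$, and let $\Psi$ be locally Lipschitz with gradient of polynomial growth. Then $\E\{g_k\Psi(\g)\}=\E\,\partial_k\Psi(\g)$ and $\var\,\Psi(\g)\le\E|\nabla\Psi(\g)|^2$.
\item \emph{Skorokhod embedding} \citep[Chapter~7]{Skorokhod}. Let $Z_1,\dots,Z_T$ be independent and centered, with all moments finite. There are a Brownian motion $W$ and stopping times $0=\tau_0\le\dots\le\tau_T$ such that $\{W(\tau_t)-W(\tau_{t-1})\}_t$ has the law of $\{Z_t\}_t$. The increments $\tau_t-\tau_{t-1}$ are independent, with mean $\E Z_t^2$ and $m$th moment at most $C_m\E Z_t^{2m}$.
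\item \emph{Burkholder--Davis--Gundy inequality} \citep[Chapter~IV]{RY}. For bounded predictable $H$ and $m\ge1$, $\|\int H\,dW\|_{2m}^2\le C_m\|\int H_r^2\,dr\|_m$.
\end{itemize}

Let $\A=(a_{ik})=\diag(\sigma_i^{-1})\bmS^{1/2}$. Then $\A\A^\T=\R$, so
\begin{equation}\label{eq:A}
\sum_ka_{ik}^2=1,\qquad \|\A\|_{\rm op}^2=\|\R\|_{\rm op}\le\rho_N.
\end{equation}
Put $\eta_{it}=\varepsilon_{it}/\sigma_i=\sum_ka_{ik}z_{kt}$ and $s_k=\sum_tb_tz_{kt}$, and define
\[
x_i=\sum_tb_t\eta_{it}=\sum_ka_{ik}s_k,\qquad
X_i=\frac{\widehat\sigma_i^2}{\sigma_i^2},\qquad
V_i=\frac1T\sum_t(\eta_{it}^2-1).
\]
Under $H_0$ we have $t_i=x_iX_i^{-1/2}$. The value assigned to $t_i$ when $X_i=0$ will play no role.

\begin{lemma}[Moments]\label{lem:mom}
For every $m\ge2$ and every even $a$,
\begin{gather}
\|\eta_{it}\|_m+\|x_i\|_m+T^{1/2}\|V_i\|_m+T\|X_i-1-V_i\|_m\le C,\label{eq:mom}\\
\E x_i^a=\mu_a+O(T^{-1}),\qquad \E(x_i^aV_i)=O(T^{-1}).\label{eq:bias}
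\end{gather}
\end{lemma}

\begin{proof}
The first three terms in \eqref{eq:mom} are bounded by \eqref{eq:MZ}. Let $\bm e_0,\dots,\bm e_p$ be an orthonormal basis of the column space of $(\bone_T,\F)$, and let $P_i=\sum_{l=0}^p(\sum_te_{lt}\eta_{it})^2$. By \eqref{eq:MZ}, $\|P_i\|_m\le C$. Since $vX_i=T(1+V_i)-P_i$,
\[
X_i-1-V_i=\{(p+1)(1+V_i)-P_i\}/v,
\]
which bounds the fourth term.

The pair $(x_i,T^{1/2}V_i)$ is a sum of $T$ independent centered vectors whose $L^m$ norms are $O(T^{-1/2})$. Its joint cumulants of order $l\ge2$ are therefore $O(T^{1-l/2})$. In the moment--cumulant formula for a product of $n$ of its entries, partitions with a singleton contribute zero, and any other partition with $j$ blocks contributes $O(T^{j-n/2})$. For $x_i^a$, the pairings sum to $\mu_a$, and the other partitions have $j\le a/2-1$. For $x_i^a\cdot T^{1/2}V_i$, we have $n=a+1$ and $j\le a/2$, so the mean is $O(T^{-1/2})$.
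\end{proof}

\begin{lemma}[Coupling]\label{lem:couple}
On an enlarged probability space there are standard normal variables $g_1,\dots,g_N$ such that the pairs $(s_k,g_k)$ are independent and, with $\y=\A\g$,
\[
\|s_k-g_k\|_m+\|x_i-y_i\|_m\le C_mT^{-1/4}\qquad(m\ge2).
\]
\end{lemma}

\begin{proof}
Apply the Skorokhod embedding to $Z_t=b_tz_{1t}$. Then $W(\tau_T)$ has the law of each $s_k$, and $\E\tau_T=1$. By \eqref{eq:MZ}, $\|\tau_T-1\|_m^2\le C\sum_tb_t^4\le C/T$. The difference $W(\tau_T)-W(1)$ is the stochastic integral of $\ind(r\le\tau_T)-\ind(r\le1)$, whose square integrates to $|\tau_T-1|$. Hence $\|W(\tau_T)-W(1)\|_{2m}\le CT^{-1/4}$.

Independently for each $k$, draw $g_k$ from the conditional law of $W(1)$ given $W(\tau_T)=s_k$. This gives the bound on $s_k-g_k$. The bound on $x_i-y_i=\sum_ka_{ik}(s_k-g_k)$ follows from \eqref{eq:MZ}.
\end{proof}

\begin{lemma}[Variance of a cross-sectional sum]\label{lem:var}
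Let $\xi_{kt}$, $k\le N$, $t\le n$, be independent random variables, all in $\mR$ or all in $\mR^2$, with $\E|\xi_{kt}|^{2d}\le C_0$. Put $\zeta_{it}=\sum_ka_{ik}\xi_{kt}$ and $\bm\zeta_i=(\zeta_{i1},\dots,\zeta_{in})$. For a polynomial $f$ of degree at most $d$,
\[
\var\Bigl\{\frac1{\sqrt N}\sum_if(\bm\zeta_i)\Bigr\}
\le C\rho_N\max_i\sum_{t=1}^n\sum_{1\le|\gamma|\le d}\E\{\partial_t^\gamma f(\bm\zeta_i)\}^2.
\]
Here $\partial_t^\gamma$ is the derivative with multi-index $\gamma$ in the $t$th argument, and $C$ depends only on $d$ and $C_0$.
\end{lemma}

\begin{proof}
First let $P$ be a polynomial of degree at most $d$ in a single variable $\xi=\xi_{kt}$. By Markov's inequality, $\Prb(|\xi|\le R_0)\ge1/2$ for a constant $R_0$. For any point $u$ with $|u|\le R_0$, Taylor's formula at $u$ and the Cauchy--Schwarz inequality give
\[
\var P(\xi)\le\E\{P(\xi)-P(u)\}^2\le C\sum_{1\le|\gamma|\le d}\{\partial^\gamma P(u)\}^2.
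\]
Integrating over $|u|\le R_0$ against the law of $\xi$ yields $\var P(\xi)\le2C\sum_{1\le|\gamma|\le d}\E\{\partial^\gamma P(\xi)\}^2$.

Apply this to each conditional variance in the Efron--Stein inequality. By the chain rule, the variance in the lemma is at most
\[
\frac CN\sum_t\sum_{1\le|\gamma|\le d}\E\sum_k\Bigl\{\sum_ia_{ik}^{|\gamma|}\,\partial_t^\gamma f(\bm\zeta_i)\Bigr\}^2.
\]
It remains to show that $\sum_k(\sum_ia_{ik}^lc_i)^2\le\rho_N\sum_ic_i^2$ for all real $c_i$ and all $l\ge1$. For $l=1$ this is \eqref{eq:A}. For $l\ge2$, since $|a_{ik}|\le1$,
\[
\Bigl(\sum_ia_{ik}^lc_i\Bigr)^2\le\Bigl(\sum_ia_{ik}^2\Bigr)\sum_ia_{ik}^2c_i^2\le\rho_N\sum_ia_{ik}^2c_i^2.
\]
Summing over $k$ finishes the proof.
\end{proof}

\begin{proposition}[Reduction to the Gaussian vector]\label{prop:reduce}
With $\y$ from Lemma~\ref{lem:couple}, $M_N-M_N^G\pto0$ and $\Q_N-\Q_N^G\pto\bzero$.
\end{proposition}

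\begin{proof}
The maximum of $N\le T^2$ variables with bounded $32$nd moments is $O_p(T^{1/16})$. Lemmas~\ref{lem:mom} and \ref{lem:couple} therefore give
\[
\max_i(|x_i|+|y_i|)=O_p(T^{1/16}),\quad
\max_i|x_i-y_i|=O_p(T^{-3/16}),\quad
\max_i|X_i-1|=O_p(T^{-7/16}).
\]
Thus $\mathcal E=\{\min_iX_i\ge1/2\}$ has probability tending to one. Moreover, the identity
\[
t_i^2-y_i^2=x_i^2(X_i^{-1}-1)+(x_i-y_i)(x_i+y_i)
\]
shows that $M_N-M_N^G=O_p(T^{-1/8})$.

Now fix an even $a$. On $\mathcal E$, Taylor's formula for $X_i^{-a/2}$ gives
\[
\Bigl|t_i^a-x_i^a+\frac a2x_i^aV_i\Bigr|\le Cx_i^a\{(X_i-1)^2+|X_i-1-V_i|\}.
\]
The right side has mean $O(T^{-1})$ by \eqref{eq:mom}. Also $\mu_{a,v}=\mu_a+O(T^{-1})$. Hence
\[
Q_{a,N}-Q_{a,N}^G=J_1-\frac a2J_2+O_p\Bigl(\frac{\sqrt N}T\Bigr),
\]
where $J_1=N^{-1/2}\sum_i(x_i^a-y_i^a)$ and $J_2=N^{-1/2}\sum_ix_i^aV_i$. By \eqref{eq:bias}, both have mean $O(\sqrt N/T)=o(1)$. We bound their variances by Lemma~\ref{lem:var}.

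For $J_1$, take $n=1$, $\xi_{k1}=(g_k,T^{1/4}(s_k-g_k))$ and $f(u,u')=(u+T^{-1/4}u')^a-u^a$. The coefficients of $f$ are $O(T^{-1/4})$. Both $\xi_{k1}$ and $\zeta_{i1}=(y_i,T^{1/4}(x_i-y_i))$ have bounded moments. So $\var J_1\le C\rho_NT^{-1/2}\to0$.

For $J_2$, take $n=T$ and $\xi_{kt}=z_{kt}$. Then $\zeta_{it}=\eta_{it}$, and $f=x_i^aV_i$ is a polynomial of degree $a+2$ in these variables. We have
\[
\partial_tx_i=b_t,\qquad\partial_tV_i=2\eta_{it}/T,\qquad\partial_t^2V_i=2/T.
\]
By the Leibniz rule, each term of $\partial_t^lf$ with $l\ge1$ is a bounded multiple of a power of $x_i$ times one of $b_tV_i$, $\eta_{it}/T$ and $1/T$. Its $L^2$ norm is $O(T^{-1})$ by \eqref{eq:mom}. So $\var J_2\le C\rho_N/T\to0$.
\end{proof}

\begin{proposition}[Gaussian factorization]\label{prop:gauss}
Let $h=h_N$ be polynomials of bounded degree with bounded real coefficients and $\E h(y_1)=0$. Put $S=N^{-1/2}\sum_ih(y_i)$ and $\omega_N^2=\var S$. For every Lipschitz function $\psi:\mR\to[0,1]$,
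\[
\E\{e^{\ii S}\psi(M_N^G)\}-e^{-\omega_N^2/2}\,\E\psi(M_N^G)\to0.
\]
\end{proposition}

\begin{proof}
Regard all variables as functions of $\g$ through $\y=\A\g$. Let $\nabla$ be the gradient in $\g$, and let polynomials act on vectors coordinatewise. Write $h=\sum_{m\ge1}c_mH_m$ and put $\tilde h=\sum_{m\ge1}c_mH_{m-1}$, so that $h(y)=y\tilde h(y)-\tilde h'(y)$. Define
\[
\U=N^{-1/2}\A^\T\tilde h(\y).
\]
Since $\sum_ka_{ik}^2=1$, we have $S=\g^\T\U-\operatorname{div}\U$. Integration by parts gives, for locally Lipschitz $\Psi$ with gradient of polynomial growth,
\begin{equation}\label{eq:ibp}
\E(S\Psi)=\E(\U^\T\nabla\Psi).
\end{equation}
We compute the derivatives of $S$ and of $G=\psi(M_N^G)$ in the direction $\U$.

The first is $\Lambda:=\U^\T\nabla S=N^{-1}\tilde h(\y)^\T\R\,h'(\y)$. Taking $\Psi=S$ in \eqref{eq:ibp} shows that $\E\Lambda=\omega_N^2$. Moreover,
\[
\frac{\partial\Lambda}{\partial y_i}=\frac1N\sum_jr_{ij}\{\tilde h'(y_i)h'(y_j)+h''(y_i)\tilde h(y_j)\}
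\]
has $L^2$ norm at most $C\rho_N/N$. The Poincar\'e inequality and \eqref{eq:A} give
\begin{equation}\label{eq:one}
\var\Lambda\le\rho_N\sum_i\E(\partial\Lambda/\partial y_i)^2\le C\rho_N^3/N\to0.
\end{equation}

For the second, moving $\g$ in the direction $\U$ moves $\y$ in the direction $\A\U=N^{-1/2}\R\tilde h(\y)$. Every coordinate of this vector is at most $\rho_NN^{-1/2}\max_j|\tilde h(y_j)|$ in absolute value. Wherever $G$ is differentiable, and thus almost surely,
\[
|\U^\T\nabla G|\le2\,\mathrm{Lip}(\psi)\,\rho_NN^{-1/2}\max_i|y_i|\,\max_j|\tilde h(y_j)|.
\]
Both $y_i$ and $\tilde h(y_j)$ have bounded eighth moments, so each maximum has $L^2$ norm $O(N^{1/8})$. Therefore
\begin{equation}\label{eq:two}
\E|\U^\T\nabla G|\le C\rho_NN^{-1/4}\to0.
\end{equation}

Now let $\varphi(r)=\E(e^{\ii rS}G)$ for $0\le r\le1$. By \eqref{eq:ibp} with $\Psi=e^{\ii rS}G$,
\[
\varphi'(r)=-r\,\E(\Lambda e^{\ii rS}G)+\ii\,\E(e^{\ii rS}\,\U^\T\nabla G).
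\]
Hence $|\varphi'(r)+\omega_N^2r\varphi(r)|\le\delta_N:=(\var\Lambda)^{1/2}+\E|\U^\T\nabla G|$. Multiplying by $e^{-\omega_N^2(1-r^2)/2}\le1$ and integrating over $[0,1]$ gives $|\varphi(1)-e^{-\omega_N^2/2}\varphi(0)|\le\delta_N$. This tends to zero by \eqref{eq:one} and \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:clt} and \ref{thm:indep}}

Fix $\bm\theta\in\mR^K$ and put $\bm\lambda=\B_N^{-1/2}\bm\theta$. By \eqref{eq:Gamma} and $\B_N-\bG_N\to\bzero$, the vector $\bm\lambda$ is bounded and $\bm\lambda^\T\bG_N\bm\lambda\to|\bm\theta|^2$. Apply Proposition~\ref{prop:gauss} with $h(y)=\sum_j\lambda_j(y^{2j}-\mu_{2j})$, so that $S=\bm\lambda^\T\Q_N^G$. Proposition~\ref{prop:reduce} lets us replace $\Q_N^G$ by $\Q_N$. Thus, for every Lipschitz $\psi:\mR\to[0,1]$,
\begin{equation}\label{eq:smooth}
\E\{e^{\ii\bm\theta^\T\B_N^{-1/2}\Q_N}\psi(M_N^G)\}-e^{-|\bm\theta|^2/2}\,\E\psi(M_N^G)\to0.
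\end{equation}
The choice $\psi\equiv1$ proves Theorem~\ref{thm:clt} for the given designs.

Next fix $x\in\mR$. The density $(2\pi u)^{-1/2}e^{-u/2}$ of $y_i^2$ is at most $C_x/N$ within distance one of $2\log N-\log\log N+x$. A union bound gives
\[
\Prb(|M_N^G-x|\le\epsilon)\le2C_x\epsilon,\qquad0<\epsilon<1.
\]
Let $\psi$ equal one on $(-\infty,x]$, vanish on $[x+\epsilon,\infty)$, and be linear in between. If $|M_N^G-x|>\epsilon$ and $|M_N-M_N^G|\le\epsilon$, then
\[
\psi(M_N^G)=\ind(M_N^G\le x)=\ind(M_N\le x).
\]
By Proposition~\ref{prop:reduce}, this holds outside an event of probability at most $2C_x\epsilon+o(1)$. Letting $N\to\infty$ and then $\epsilon\to0$, we obtain from \eqref{eq:smooth}
\[
\E\{e^{\ii\bm\theta^\T\B_N^{-1/2}\Q_N}\ind(M_N\le x)\}-e^{-|\bm\theta|^2/2}\,\Prb(M_N^G\le x)\to0.
\]
The case $\bm\theta=\bzero$ is \eqref{eq:marg}. Every subsequence has a further subsequence along which $\Prb(M_N^G\le x)$ converges, say to $c$. Along it, L\'evy's continuity theorem shows that the finite measures $\Prb(\B_N^{-1/2}\Q_N\in\cdot\,,\ M_N\le x)$ converge weakly to $c\,\mathcal N(\bzero,\I_K)$. Orthants have boundaries of measure zero, so \eqref{eq:joint} follows.

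Finally, we let $\F$ be random. The sequence of deterministic designs was arbitrary, so \eqref{eq:joint}, \eqref{eq:marg} and $\Prb(\B_N^{-1/2}\Q_N\le\bm u)\to\Phi_K(\bm u)$ hold uniformly over designs with the two properties in Assumption~\ref{ass:factor}. These properties hold with probability tending to one, $\F$ is independent of the errors, and the law of $M_N^G$ does not depend on $\F$. Averaging over $\F$ gives the three limits unconditionally. Together they imply \eqref{eq:indep}. \qed

\end{document}
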